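# On the Cost of Modularization in Non-Flat Assumption-Based Argumentation

Claude

*Autonomous unpublished manuscript*

## Abstract

A reduct removes an accepted set $E$ from an argumentation framework, so that reasoning can continue on the rest. Berthold, Blümel, and Rapberger (2025) proposed a reduct for non-flat assumption-based argumentation (ABA). We study what *any* reduct can achieve in this setting. Call a framework an *exact reduct* if its extensions are precisely the sets that can be added to $E$. Suppose $E$ leaves $n\ge2$ assumptions undecided. In the worst case, the smallest exact reduct has exactly $n+1$ assumptions under strong admissibility, $(3/2+o(1))n$ under strong $\Gamma$-admissibility, and between $(4/3-o(1))n$ and $2n+1$ under classical admissibility. The lower bounds hold when $E$ is a single unattacked assumption. Removing one assumption can therefore force a framework to grow by a constant factor. We also show that the proposed reduct violates modularization for classical and strong admissibility, contrary to the published claims. Finally, for classical admissibility, we give frameworks that have an exact reduct without additional assumptions, but for which every rule-based exact reduct with at most $n^{1-\varepsilon}$ additional assumptions has size $2^{n^{\Omega(1)}}$.

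## 1 Introduction

Computational argumentation asks which positions can be held in the face of conflicting information (Dung 1995). In assumption-based argumentation (ABA), positions are sets of assumptions, and inference rules determine what they attack (Bondarenko et al. 1997). In *non-flat* ABA, the rules may also derive assumptions. An admissible set must then be closed under derivation, and it only has to answer closed attackers. Bipolar set-based argumentation frameworks (BSAFs) represent these relations by collective attacks and supports (Berthold, Rapberger, and Ulbricht 2024).

Extensions are often built in steps: one accepts a set, passes to the *reduct* on the undecided arguments, and continues there. The *modularization* property says that this is sound. It has been studied for Dung's frameworks (Baumann, Brewka, and Ulbricht 2020) and for collective attacks (Dvořák et al. 2024), and it underlies the serialisation of admissible sets (Thimm 2022).

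Berthold, Blümel, and Rapberger (2025), henceforth BBR, define a reduct for BSAFs. They state that it yields modularization for classical, strong, and weak admissibility. For weak admissibility they also prove the converse, so no extension is lost. For their strongly $\Gamma$-admissible semantics, which relaxes closure, they find that modularization fails, and they interpret this as a trade-off. As next steps they name the sequential computation of extensions and a *native* reduct that works directly on ABA rules.

This leaves open whether a better reduct would remove the trade-off, and whether the converse can be obtained beyond weak admissibility. We answer these questions by bounding the size of every possible reduct. The obstacle is that closure has two roles. Once an assumption is accepted, it helps to derive assumptions in every larger extension. An attacker, however, need not contain it. A reduct has to express both situations with a single closure operator.

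The closest later work concerns *splitting*, where a framework is cut into two parts that are evaluated in turn. Buraglio, Dvořák, and Woltran (2026) split flat ABA frameworks at the level of rules. Berthold et al. (2026) split BSAFs using a constant number of dummy arguments, and their Example 40 already exhibits the two roles of closure. In their support splittings, shared supports point into the part that is evaluated first. Our hard instances have supports that point out of it. Also related are realizability without rejected arguments (Baumann et al. 2016) and forgetting in ABA (Berthold, Rapberger, and Ulbricht 2023). We are not aware of earlier lower bounds on reducts for non-flat ABA.

Our contributions are the following, where $n$ counts the undecided assumptions.

- We show that sound and complete sequential computation requires *exact* reducts. We also give a five-argument counterexample to modularization of BBR's reduct under classical and strong admissibility. *(Section 3)*
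- For strong admissibility, we construct an exact reduct with one additional argument, and show that this argument is needed. *(Section 4)*
- For strong $\Gamma$-admissibility, we show that $n/2+o(n)$ additional arguments are sufficient and, in the worst case, necessary. For classical and $\Gamma$-admissibility the worst case is $\Theta(n)$. *(Section 5)*
- For native reducts with few additional assumptions, we prove an unconditional size lower bound under classical admissibility. Under strong admissibility we rule out polynomial time, unless $\mathrm P=\mathrm{NP}$. *(Section 6)*

The appendices contain the proofs.

## 2 Background

### 2.1 Assumption-based Argumentation

An *ABA framework* (ABAF) $\mathcal D=(\mathcal L,\mathcal R,\mathcal A,c)$ consists of a finite set $\mathcal L$ of atoms, a finite set $\mathcal R$ of rules $p\leftarrow p_1,\dots,p_m$, assumptions $\mathcal A\subseteq\mathcal L$, and a contrary function $c:\mathcal A\to\mathcal L$. We write $T\vdash p$ if $p$ has a derivation from the assumptions $T$. The *size* of $\mathcal D$ is $|\mathcal L|$ plus the total length of its rules. In our constructions, contraries are pairwise distinct and are not assumptions.

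### 2.2 Bipolar Set-based Abstract Argumentation

**Definition 2.1.** A *BSAF* $F=(A,R,S)$ has a finite set $A$ of arguments, attacks $R\subseteq2^A\times A$, and supports $S\subseteq2^A\times A$. A pair $(T,h)$ has *tail* $T$ and *head* $h$. Let $V\subseteq A$.

- $V$ *attacks* the members of $V^+=\{h\mid (T,h)\in R,\ T\subseteq V\}$ and every set that meets $V^+$. It is *conflict-free* if it does not attack itself.
- $V$ is *closed* if $(T,h)\in S$ and $T\subseteq V$ imply $h\in V$. Its least closed superset is $cl(V)$.
- $V$ *defends* $a$ if it attacks every closed set that attacks $a$. The set of arguments it defends is $\Gamma(V)$.
- $V$ is *$\Gamma$-closed* if $cl(V)\cap\Gamma(V)\subseteq V$.
- $V$ is *self-defending* if $V\subseteq\Gamma(V)$. It is *sequentially defended* if it has an enumeration in which each element is defended by the set of its predecessors.

**Definition 2.2.** The extensions of classical admissibility ($adm$), strong admissibility ($adm^s$), and their $\Gamma$-versions are the conflict-free sets with the following properties.

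| | self-defending | sequentially defended |
|---|---|---|
| closed | $adm$ | $adm^s$ |
| $\Gamma$-closed | $adm_\Gamma$ | $adm^s_\Gamma$ |

The right column is the constructive form of BBR's definitions (their Propositions 5.4 and 7.6). Throughout, $\sigma$ is one of these four semantics. We say *$\sigma$-closed* and *$\sigma$-defended* for its row and column conditions.

**Lemma 2.3.** *Closed sets are $\sigma$-closed. Intersections of $\sigma$-closed sets are $\sigma$-closed. Unions of $\sigma$-defended sets are $\sigma$-defended.*

**ABA and BSAF.** Following BBR, we evaluate an ABAF through the BSAF on $\mathcal A$ with an attack $(T,h)$ whenever $T\vdash c(h)$ and a support $(T,h)$ whenever $T\vdash h$. This BSAF is *saturated*, meaning that $V^+=cl(V)^+$ for all $V$.

Conversely, a BSAF $G$ yields an ABAF $\mathcal D(G)$ with a rule $c(h)\leftarrow T$ for each attack and a rule $h\leftarrow T$ for each support. It has the same closed sets as $G$. A set attacks in $\mathcal D(G)$ what its closure attacks in $G$.

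## 3 Exact Reducts in ABA

Fix a BSAF $F=(A,R,S)$ and $E\in\sigma(F)$. The *undecided* arguments are $U=A\setminus(E\cup E^+)$, and $n=|U|$.

**Definition 3.1.** Let $\sigma(F)/E=\{X\subseteq U\mid E\cup X\in\sigma(F)\}$. A framework $G$ is an *exact reduct* of $F$ wrt. $E$ if $\sigma(G)=\sigma(F)/E$.

The attacks and supports of $G$ are arbitrary. It may have additional arguments, which then belong to no extension.

**Desiderata.** A *reduct operator* $\rho$ maps each pair $(F,E)$ with $E\in\sigma(F)$ to a framework that has no argument in $E$. A *run* starts with $F_0=F$. For $i=1,\dots,k$, where $k\geq2$, it picks $E_i\in\sigma(F_{i-1})$ and sets $F_i=\rho(F_{i-1},E_i)$. Its result is $E_1\cup\dots\cup E_k$.

**(M)** Modularization: if $X\in\sigma(\rho(F,E))$, then $E\cup X\in\sigma(F)$.

**(SC)** Sequential Completeness: every extension of $F$ that contains $E$ is the result of a run with $E_1=E$.

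On its own, (M) is satisfied by always returning the empty framework. Sequential computation needs both properties.

**Proposition 3.2.** *A reduct operator satisfies* (M) *and* (SC) *iff it always returns an exact reduct.*

BBR's reduct $F^E$ deletes the decided arguments and removes the accepted ones from all tails. It also adds constraints for supports with a defeated head. For weak admissibility it is exact (their Proposition 6.6). For classical and strong admissibility, even (M) fails.

**Example 3.3.** Take the assumptions $e,x,y,b,a$ and the rules
$$y\leftarrow e,x\qquad c(a)\leftarrow x\qquad c(y)\leftarrow b.$$
The set $E=\{e\}$ is strongly admissible and attacks nothing. In $F^E$, the argument $x$ alone supports $y$. Every closed attacker of $a$ thus contains $y$, so $\{b,a\}$ is strongly admissible in $F^E$.

In $F$, however, $\{x\}$ is a closed and unattacked attacker of $a$. Hence $\{e,b,a\}$ is not admissible. This refutes BBR's Proposition 5.5 and the case $\sigma=adm$ of their Proposition 4.6.

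We measure the cost of a repair as follows.

**Definition 3.4.** Let $\kappa_\sigma(n)$ be the least $k\ge0$ such that every pair $(F,E)$ with $n$ undecided arguments has an exact reduct with at most $n+k$ arguments.

For weak admissibility the corresponding number is $0$, by BBR's result. Our main theorem treats the other four semantics.

**Theorem 3.5.** *Let $n\ge2$. Then:*

1. $\kappa_{adm^s}(n)=1$.
2. $n/2-O(n^{2/3})\le\kappa_{adm^s_\Gamma}(n)\le\lfloor n/2\rfloor+1$.
3. $n/3-O(\sqrt n)\le\kappa_\sigma(n)\le n+1$ *for* $\sigma\in\{adm,adm_\Gamma\}$.

*The same bounds hold if both the frameworks and their reducts are required to be ABAFs.*

**Section Outline.** Section 4 establishes item 1, and Section 5 establishes items 2 and 3. All hard instances are ABAFs, and these lower bounds hold against arbitrary BSAFs. Section 6 turns from the number of assumptions to the size of the rules.

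## 4 A Reduct for Strong Admissibility

In Example 3.3, the argument $e$ keeps a support from applying to the attacker. After $e$ is deleted, another argument must take over this job.

Call the members of $B=\Gamma(E)\cap U$ *starters*. Under strong admissibility, every non-empty addition to $E$ contains a starter, and no such addition attacks one. We can therefore put starters into the tails of supports and leave them out of the attackers that have to be answered.

Let $\bot$ be a new argument. Put $\pi(u)=u$ for $u\in U$ and $\pi(u)=\bot$ for $u\in E^+$. For $T\subseteq A$, put $\pi(T)=\{\pi(u)\mid u\in T\setminus E\}$.

**Definition 4.1.** The *strong reduct* of $F$ wrt. $E$ has the arguments $U\cup\{\bot\}$, the attack $(\emptyset,\bot)$, and

- the supports $(\pi(T)\cup\{b\},\pi(h))$ for $(T,h)\in S$, $h\notin E$, $b\in B$;
- the *guarded attacks* $(\pi(T)\cup\{b\},h)$ for $(T,h)\in R$, $h\in U$, $b\in B$;
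- the *test attacks* $((\pi(cl(T))\setminus B)\cup\{h\},h)$ for $(T,h)\in R$, $h\in U\setminus B$.

Closing attack tails and adding an argument attacked by $\emptyset$ are devices from BSAF splitting (Berthold et al. 2026). Adding the head to the tail is known from splitting collective attacks (see Buraglio, Dvořák, and Woltran 2026). The use of starters is what we add.

**Theorem 4.2.** *If $E\in adm^s(F)$, the strong reduct $G$ is exact for $adm^s$. It is computable in time polynomial in the size of the BSAF $F$. If $F$ is saturated, then $\mathcal D(G)$ is exact as well.*

The additional argument cannot be avoided.

**Example 4.3.** Let $n\geq2$. Take the assumptions $e,d,u_1,\dots,u_n$ and the rules $c(d)\leftarrow e$ and $d\leftarrow u_1,\dots,u_n$. For $E=\{e\}$, the family $adm^s(F)/E$ consists of the proper subsets of $U=\{u_1,\dots,u_n\}$.

An exact reduct with at most $n$ arguments has argument set $U$. Since each $\{u_i\}$ is strongly admissible there, $\emptyset$ attacks nothing and defends every $u_i$. So no closed set attacks any $u_i$. The set $U$ of all arguments is closed, and hence strongly admissible. This contradicts exactness.

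## 5 Classical and $\Gamma$-Admissibility

### 5.1 Lower Bounds

The following lemma restricts the attackers of a framework using only its extensions.

**Lemma 5.1.** *Let $Y$ be a non-empty set of arguments of a BSAF $G$. Suppose the non-empty $\sigma$-extensions contained in $Y$ are exactly $Y$ and its singletons. Then every closed set $T$ of $G$ satisfies $|T\cap Y|\le1$ or $Y\subseteq T$.*

We build frameworks in which accepting $e$ creates such a set $Y$, while many subsets of $Y$ of intermediate size are attackers. A reduct cannot use these attackers and has to simulate them with new arguments. We choose them to be almost disjoint, so that one new argument is of little use for several of them.

**The graph.** Fix $L\ge1$ and a set $\Lambda\subseteq\mathbb Z_w$ of size $t\ge2$ whose differences $s-s'$, for $s\neq s'$, are pairwise distinct. Take disjoint copies $M_0,\dots,M_L$ of $\mathbb Z_w$, called *layers*. For $a\in M_\ell$ with $\ell\ge1$, its set of *parents* $pa(a)$ is the copy of $a+\Lambda$ in $M_{\ell-1}$. Each such vertex has $t$ parents, each vertex has at most $t$ children, and two vertices share at most one parent.

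Let $M$ consist of the layers and any number of isolated vertices. A set $I\subseteq M$ is *rooted* if each of its members in $M_1\cup\dots\cup M_L$ has a parent in $I$. Put $M^\circ=M_0\cup\dots\cup M_{L-1}$ and $Y=\{y_u\mid u\in M^\circ\}$.

**Definition 5.2.** The ABAF $\mathcal H_\sigma$ has the assumptions $M\cup Y\cup\{e\}$ and the rules
$$
\begin{aligned}
c(y_u)&\leftarrow u &&\text{for } u\in M^\circ,\\
c(a)&\leftarrow\{y_u\mid u\in pa(a)\} &&\text{for } a\in M_1\cup\dots\cup M_L,\\
y''&\leftarrow e,y,y' &&\text{for distinct } y,y',y''\in Y.
\end{aligned}
$$
For $\sigma=adm$, add the rules $c(u)\leftarrow y_u$ for $u\in M^\circ$. For $\sigma\in\{adm_\Gamma,adm^s_\Gamma\}$, add instead an assumption $d$, the fact $c(d)\leftarrow$, and the rules $d\leftarrow u$ for $u\in M^\circ$.

**Lemma 5.3.** *For these three semantics, $\{e\}\in\sigma(\mathcal H_\sigma)$, and the undecided assumptions are $M\cup Y$. The family $\sigma(\mathcal H_\sigma)/\{e\}$ consists of the sets $I\cup J$ with $I\subseteq M$ and $J\subseteq Y$ such that*

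- *$I$ is rooted,*
- *$|J|\le1$ or $J=Y$, and*
- *there is no $u\in I$ with $y_u\in J$.*

**Proposition 5.4.** *Let $\sigma=adm^s_\Gamma$, or let $\sigma\in\{adm,adm_\Gamma\}$ and $L=1$. Every exact reduct of $\mathcal H_\sigma$ wrt. $\{e\}$ contains $M\cup Y$ and at least $Lw(1-1/t)-1$ further arguments.*

Choosing the parameters gives the lower bounds of Theorem 3.5.

**Theorem 5.5.** *Let $\sigma\in\{adm,adm_\Gamma,adm^s_\Gamma\}$. For every sufficiently large $n$ there is an ABAF of polynomial size, with at most $n+2$ assumptions, in which an unattacked extension $\{e\}$ leaves $n$ assumptions undecided, and every exact reduct wrt. $\{e\}$ has at least*

- *$3n/2-O(n^{2/3})$ arguments if $\sigma=adm^s_\Gamma$;*
- *$4n/3-O(\sqrt n)$ arguments if $\sigma\in\{adm,adm_\Gamma\}$.*

In particular, for these semantics no reduct operator that stays within the arguments of its input satisfies both (M) and (SC).

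### 5.2 Upper Bounds

There are two ways to spend additional arguments. The first gives each non-starter a private self-attacker that encodes its defense. This device is known from realizability constructions (Dvořák, Fandinno, and Woltran 2019). The second uses the starters as in Section 4. Under $\Gamma$-closure, starters can be attacked, so each now needs a copy that records attacks on it. For strong $\Gamma$-admissibility both ways work, and we take the cheaper one.

**Theorem 5.6.** *Let $E\in\sigma(F)$ and $B=\Gamma(E)\cap U$.*

1. *For $\sigma\in\{adm,adm_\Gamma,adm^s_\Gamma\}$ there is an exact reduct with $n-|B|+1$ arguments outside $U$.*
2. *For $\sigma=adm^s_\Gamma$ there is also one with $|B|+1$ arguments outside $U$.*

*If $F$ is saturated, these reducts can be chosen to be ABAFs.*

Since $\min(|B|,n-|B|)\le\lfloor n/2\rfloor$, this completes Theorem 3.5. For classical admissibility, the linear cost is caused by collective support.

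**Proposition 5.7.** *If every support tail of a BSAF $F$ has at most one element and $E\in adm(F)$, there is an exact reduct for $adm$ with $n+1$ arguments.*

## 6 Native Reducts for ABA

The BSAF of an ABAF can be exponentially large, so one would prefer a reduct that rewrites the rules. Here a second obstacle appears, even on instances that need no additional assumptions.

**Theorem 6.1.** *For every $\varepsilon>0$ there are $\delta>0$ and, for infinitely many $n$, an ABAF of size polynomial in $n$ with an admissible set $\{e\}$ that leaves $n$ assumptions undecided, such that for $\sigma=adm$:*

1. *some ABAF with $n$ assumptions is an exact reduct wrt. $\{e\}$;*
2. *every ABAF with at most $n+n^{1-\varepsilon}$ assumptions that is an exact reduct wrt. $\{e\}$ has size at least $2^{n^\delta}$.*

The reduct may use arbitrary auxiliary atoms and recursive rules. The proof turns it into a monotone circuit that detects cliques, and needs no complexity assumption.

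For strong admissibility, the polynomial running time in Theorem 4.2 is unlikely to carry over to rules.

**Proposition 6.2.** *Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm maps every ABAF and strongly admissible set to an ABAF that is an exact reduct for $adm^s$ and whose number of assumptions is bounded by a function of $n$.*

## 7 Conclusion

The admissibility notions studied by BBR differ sharply in the cost of exact modularization. Weak admissibility needs no additional argument, strong admissibility needs one, and classical admissibility needs linearly many. The trade-off that BBR observed for strong $\Gamma$-admissibility is not an artifact of their reduct: an exact reduct can be forced to be half as large again as the original framework, and asymptotically no more is needed.

We have not determined the constant for $adm$ and $adm_\Gamma$, where the bounds are $n/3-o(n)$ and $n+1$. We also leave complete semantics open. Our lower bounds concern reducts whose extensions are exactly the possible additions to $E$. They do not apply to procedures that keep accepted arguments as markers and filter or project the extensions afterwards. Such procedures are a natural route to sequential computation in non-flat ABA.

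## References

Alon, N., and Boppana, R. B. 1987. The monotone circuit complexity of Boolean functions. *Combinatorica* 7(1).

Baumann, R.; Brewka, G.; and Ulbricht, M. 2020. Comparing weak admissibility semantics to their Dung-style counterparts: Reduct, modularization, and strong equivalence in abstract argumentation. In *Proc. KR 2020*.

Baumann, R.; Dvořák, W.; Linsbichler, T.; Spanring, C.; Strass, H.; and Woltran, S. 2016. On rejected arguments and implicit conflicts: The hidden power of argumentation semantics. *Artificial Intelligence* 241.

Berthold, M.; Blümel, L.; Buraglio, G.; and Rapberger, A. 2026. Splitting argumentation frameworks with collective attacks and supports. arXiv:2604.28112.

Berthold, M.; Blümel, L.; and Rapberger, A. 2025. On strong and weak admissibility in non-flat assumption-based argumentation. In *Proc. KR 2025*. Numbering follows arXiv:2508.11182.

Berthold, M.; Rapberger, A.; and Ulbricht, M. 2023. Forgetting aspects in assumption-based argumentation. In *Proc. KR 2023*.

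Berthold, M.; Rapberger, A.; and Ulbricht, M. 2024. Capturing non-flat assumption-based argumentation with bipolar SETAFs. In *Proc. KR 2024*.

Bondarenko, A.; Dung, P. M.; Kowalski, R. A.; and Toni, F. 1997. An abstract, argumentation-theoretic approach to default reasoning. *Artificial Intelligence* 93.

Buraglio, G.; Dvořák, W.; and Woltran, S. 2026. Splitting assumption-based argumentation frameworks. arXiv:2604.27964.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2).

Dvořák, W.; Fandinno, J.; and Woltran, S. 2019. On the expressive power of collective attacks. *Argument & Computation* 10(2).

Dvořák, W.; König, M.; Ulbricht, M.; and Woltran, S. 2024. Principles and their computational consequences for argumentation frameworks with collective attacks. *Journal of Artificial Intelligence Research* 79.

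Erdős, P., and Turán, P. 1941. On a problem of Sidon in additive number theory, and on some related problems. *Journal of the London Mathematical Society* 16.

Thimm, M. 2022. Revisiting initial sets in abstract argumentation. *Argument & Computation* 13(3).

## A Omitted Proofs of Sections 2 and 3

**Proof of Lemma 2.3.** A set $V$ is $\sigma$-closed iff $\Phi(V)\subseteq V$, where $\Phi(V)$ is $cl(V)$ or $cl(V)\cap\Gamma(V)$. The operator $\Phi$ is monotone and satisfies $\Phi(V)\subseteq cl(V)$, which gives the first two claims. The third follows from the monotonicity of $\Gamma$. In the sequential case, concatenate the enumerations and delete repetitions. ∎

We also use the following consequence of monotonicity. If $E$ is sequentially defended and $X\subseteq U$, then $E\cup X$ is sequentially defended iff $X$ has an enumeration in which each element is defended by $E$ together with its predecessors.

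**Proof of Proposition 3.2.** Exactness gives (M), and it gives (SC) with runs of length two.

Conversely, (M) gives $\sigma(\rho(F,E))\subseteq\sigma(F)/E$. Let $X\in\sigma(F)/E$, and take a run with $E_1=E$ and result $E\cup X$. By (M) and downward induction on $i$, we have $E_i\cup\dots\cup E_k\in\sigma(F_{i-1})$. For $i=2$ this set is disjoint from $E$, so it equals $X$. ∎

## B Omitted Proofs of Section 4

**Proof of Theorem 4.2.** An argument $h\in U$ is a starter iff $cl(T)$ meets $E^+$ for every $(T,h)\in R$. So $G$ is computable in polynomial time.

In $G$, no conflict-free set contains $\bot$, and every set that avoids $B$ is closed. The empty set attacks only $\bot$. It belongs to both $adm^s(G)$ and $adm^s(F)/E$. Let $X\subseteq U$ be a non-empty member of one of these families. We show that it belongs to both.

*Starters.* Let $h\in U\setminus B$. Then $E$ does not defend $h$ in $F$, so some $(T,h)\in R$ has $cl(T)\cap E^+=\emptyset$. The corresponding test tail is closed in $G$ and avoids $\bot$. Hence $\emptyset$ does not defend $h$ in $G$. In either framework, an enumeration that witnesses sequential defense of $X$ must therefore begin with a starter. In particular, $X$ meets $B$.

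*Closure.* By the definition of the supports, a set $V\subseteq U$ that meets $B$ is closed in $G$ iff $E\cup V$ is closed in $F$. So $X$ is closed in $G$ and $E\cup X$ is closed in $F$. The set $E$ defends $E\cup B$ and does not attack $E\cup X$. Therefore
$$E\cup X\text{ attacks no member of }E\cup B.\tag{1}$$

*Conflicts.* Suppose $X\in adm^s(G)$. Then $X$ contains no test tail, since such a tail contains its own head. By (1) and the guarded attacks, $E\cup X$ is conflict-free.

Suppose instead that $E\cup X\in adm^s(F)$. If $X$ contained the test tail for $(T,h)$, then $h\in X$ and $cl(T)\subseteq E\cup B\cup X$. To defend $h$, the set $E\cup X$ would have to attack $cl(T)$. This contradicts (1) or conflict-freeness. So $X$ contains no test tail, and it is conflict-free in $G$.

*Defense.* Let $V\subseteq X$ be empty or meet $B$. Since $V$ contains no test tail, it attacks exactly $\{\bot\}\cup((E\cup V)^+\cap U)$ in $G$. With (1), we obtain for every $T\subseteq A$:
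$$E\cup V\text{ attacks }T\text{ in }F\iff V\text{ attacks }\pi(T)\setminus B\text{ in }G.\tag{2}$$
Let $a\in X$. We claim that $V$ defends $a$ in $G$ iff $E\cup V$ defends $a$ in $F$.

($\Rightarrow$) If $a\in B$, then $E$ already defends $a$. Otherwise, let $(T,a)\in R$. Its test tail is closed, so $V$ attacks it, and $V$ does not attack $a$. By (2), $E\cup V$ attacks $cl(T)$. Every closed attacker of $a$ contains such a set $cl(T)$.

($\Leftarrow$) Let $W$ be a closed attacker of $a$ in $G$. If $\bot\in W$, then $V$ attacks $W$. If $W$ contains a test tail for $a$, then $V$ attacks $W$ by (2). Otherwise, $W\subseteq U$ contains the tail of a guarded attack on $a$. Then $W$ meets $B$, so $E\cup W$ is a closed attacker of $a$ in $F$. Again (2) shows that $V$ attacks $W$.

The claim applies to every prefix of an enumeration of $X$ that begins with a starter. So the same enumerations witness sequential defense on both sides, and $X$ belongs to both families.

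*The ABA version.* Passing to $\mathcal D(G)$ changes neither the closed sets nor what they attack. The only other sets whose attacks we used are the sets $V\subseteq X$ that meet $B$. By the closure step, the closure of such a set in $G$ is $cl_F(E\cup V)\setminus E$. If $F$ is saturated, this closure attacks the same arguments in $G$ as $V$ does. The proof therefore applies to $\mathcal D(G)$. ∎

## C Omitted Proofs of Section 5

**Proof of Lemma 5.1.** The set $T\cap Y$ is conflict-free because $Y$ is. By Lemma 2.3 it is $\sigma$-closed. It is also $\sigma$-defended, being a union of singleton extensions. So it is an extension contained in $Y$. ∎

**Proof of Lemma 5.3.** A closed set attacks $h$ iff it contains the body of a rule for $c(h)$. For $\sigma=adm$, all these bodies are closed. For the $\Gamma$-semantics:

- the bodies of the rules for $c(a)$, with $a\in M$, are closed;
- every closed attacker of $y_u$ contains $d$, so every set defends $y_u$;
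- $d$ is attacked by the closed set $\emptyset$, so no set defends $d$.

Let $V=\{e\}\cup I\cup J$ with $I\subseteq M$ and $J\subseteq Y$. If $2\le|J|<|Y|$, then $V$ is not $\sigma$-closed. Otherwise its closure adds at most $d$, which occurs in no rule body. Then $V$ is $\sigma$-closed, and it attacks $y_u$ iff $u\in I$.

If $u\in I$ and $y_u\in J$, then $V$ is not conflict-free. If $I$ is not rooted, then for some $a\in I$ the set $V$ fails to attack the closed attacker $\{y_u\mid u\in pa(a)\}$. So the three conditions are necessary.

Assume they hold. Each $a\in I$ that has parents has a parent $u\in I$. So $V$ attacks $\{y_u\mid u\in pa(a)\}$ and does not contain it. It follows that $V$ is conflict-free. For $\sigma=adm$, the attacks between $u$ and $y_u$ are mutual, so $V$ defends itself. For the $\Gamma$-semantics, list $e$, then $J$ and the isolated vertices in $I$, and then the rest of $I$ layer by layer. This shows that $V$ is sequentially defended. ∎

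**Proof of Proposition 5.4.** Let $G$ be an exact reduct. Its extensions are given by Lemma 5.3, and all notions below refer to $G$. Both $M$ and $Y$ are extensions. Let $Z$ be the set of the remaining arguments.

An *edge* is a pair $(u,a)$ with $u\in pa(a)$. For $a\in M_\ell$ with $\ell\geq1$, we define a set $N_a$ and the *witnesses* of each edge $(u,a)$.

- For $\sigma=adm^s_\Gamma$, let $N_a=(M_0\cup\dots\cup M_{\ell-1})\setminus pa(a)$. A witness is a set $\{u_0,\dots,u_{\ell-1}\}$ with $u_{\ell-1}=u$ and $u_{i-1}\in pa(u_i)$ for $1\le i<\ell$.
- For the other two semantics, where $L=1$, let $N_a=(M_0\cup M_1)\setminus pa(a)$. The only witness is $\{u,a\}$.

These sets have four properties.

**(i)** *$N_a$ does not defend $a$.* The set $N_a\setminus\{a\}$ is rooted. In the second case this holds because every other vertex of $M_1$ has $t\ge2$ parents, of which at most one lies in $pa(a)$. The sets $N_a\cup\{a,u\}$ with $u\in pa(a)$ are rooted as well. So $N_a\cup\{a\}$ is the intersection of two extensions, and hence conflict-free and $\sigma$-closed. If $N_a$ defended $a$, then $N_a\cup\{a\}$ would also be $\sigma$-defended. It would be an extension, although it is not rooted.

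**(ii)** *Every witness $P$ of $(u,a)$ defends $a$.* The set $P\cup\{a\}$ is rooted, so it is an extension. In the first case, $a$ is defended by its predecessors in an enumeration, and these lie in $P$. In the second case, $P$ contains $a$ and defends itself.

**(iii)** *For each $v\in M^\circ\setminus\{u\}$, some witness of $(u,a)$ does not attack $y_v$.* Since $t\ge2$, we can choose a witness $P$ that avoids $v$. Then $P\cup\{y_v\}$ is an extension, and thus conflict-free.

**(iv)** *If $b$ lies in the layer of $a$ or in a later one, and $u\notin pa(b)$, then every witness of $(u,a)$ is contained in $N_b$.* This is immediate from the definitions.

Let $*$ be a new symbol. For $I\subseteq M$, let $tr(I)$ consist of $I^+\cap Z$, together with $*$ if $I$ attacks $Y$. The map $tr$ is monotone.

*Labelling the edges.* By (i), we can fix a closed attacker $T_a$ of $a$ that $N_a$ does not attack. Discard the edge $(u,a)$ if $T_a\cap Y=\{y_u\}$. This discards at most one edge for each $a$, so at least $Lw(t-1)$ edges remain.

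For each remaining edge $(u,a)$, choose a witness $P$. If $T_a\cap Y=\{y_v\}$, use (iii) to choose one that does not attack $y_v$. By (ii), $P$ attacks some member of $T_a$. This member is not in $M$, because $M$ is conflict-free. If it is in $Y$, then Lemma 5.1 and the choice of $P$ give $Y\subseteq T_a$, and so $*\in tr(P)\setminus tr(N_a)$. If it is in $Z$, it lies in $tr(P)\setminus tr(N_a)$ itself. In both cases we can label the edge with an element of $tr(P)\setminus tr(N_a)$.

*Counting the labels.* Suppose $(u,a)$ and $(u',b)$ have the same label $z$, and $a\ne b$. We may assume that the layer of $b$ is not earlier than that of $a$. Let $P$ be the witness chosen for $(u,a)$. Since $z\in tr(P)\setminus tr(N_b)$, we have $P\not\subseteq N_b$. By (iv), $u\in pa(b)$.

So $a$ and $b$ lie in the same layer, and the symmetric argument gives $u'\in pa(a)$. As $a$ and $b$ share at most one parent, $u=u'$.

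Consequently, the edges with label $z$ all have the same second component or all have the same first component. There are at most $t$ of them. Hence $t(|Z|+1)\ge Lw(t-1)$. ∎

**Proof of Theorem 5.5.** For a prime $p$, the $p$ integers $2pi+(i^2\bmod p)$ with $0\le i<p$ lie in $[0,2p^2)$ and have pairwise distinct non-zero differences (Erdős and Turán 1941). These differences remain distinct modulo any $w\ge4p^2$. By Bertrand's postulate, for every $w\ge16$ we can thus choose $\Lambda$ with $t\geq\sqrt w/4$ and $t\ge2$.

Given $n$ and $L$, put $w=\lfloor n/(2L+1)\rfloor$, and add isolated vertices until $|M|+|Y|=n$. By Proposition 5.4, the number of additional arguments is at least
$$Lw-4L\sqrt w-1.$$
For $L=1$ this is $n/3-O(\sqrt n)$. For $L=\lfloor n^{1/3}\rfloor$ it is $n/2-O(n^{2/3})$. ∎

**Proof of Theorem 5.6.** For $X\subseteq U$, define in $F$
$$\mathrm{Cl}(X)=cl(E\cup X)\cap U,\qquad \mathrm{Att}(X)=(E\cup X)^+\cap U,\qquad \mathrm{Def}(X)=\Gamma(E\cup X)\cap U.$$
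These maps are monotone, $\mathrm{Cl}$ is idempotent, $\mathrm{Att}(\emptyset)=\emptyset$, and $\mathrm{Def}(\emptyset)=B$. Each reduct below has the arguments $U$, an argument $\bot$ attacked by $\emptyset$, and some self-attacking arguments $z_u$. So its extensions are subsets of $U$.

By *private attackers* we mean the following construction. For each $a\in U\setminus B$ there is an argument $z_a$ that attacks $a$. It is attacked by every $X\subseteq U$ with $a\in\mathrm{Def}(X)$.

*Classical admissibility.* Use private attackers. Let each non-empty $X\subseteq U$ support every member of $\mathrm{Cl}(X)$, and also $\bot$ if $cl(E\cup X)$ is not conflict-free.

A conflict-free superset of $E$ avoids $E^+$. So $X\subseteq U$ is closed in this BSAF $G$ iff $E\cup X$ is closed and conflict-free in $F$. All subsets of $U$ are conflict-free in $G$. Since each $\{z_a\}$ is closed, the members of $U$ defended by $X$ are exactly $\mathrm{Def}(X)$. Thus $G$ is exact. Admissibility depends only on closed sets and their attacks, so $\mathcal D(G)$ is exact too.

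*The $\Gamma$-semantics.* Call $X\subseteq U$ *bad* if $E\cup X$ attacks $E$, or if $cl(E\cup X)\cap\Gamma(E\cup X)$ meets $E^+$. Supersets of bad sets are bad, and $\emptyset$ is not bad. By the definitions, $X\in\sigma(F)/E$ iff $X$ is not bad and
$$X\cap\mathrm{Att}(X)=\emptyset,\qquad \mathrm{Cl}(X)\cap\mathrm{Def}(X)\subseteq X,\qquad X\text{ is }\sigma\text{-defended wrt. }\mathrm{Def}.\tag{3}$$

We define BSAFs $G_1$ and $G_2$ for the two items. Put $Q=U$ for $G_1$ and $Q=B$ for $G_2$. In both, each $X\subseteq U$ that meets $Q$

- supports $\bot$ and every member of $\mathrm{Cl}(X)$,
- attacks every member of $\mathrm{Att}(X)$, and
- attacks every member of $U$ if $X$ is bad.

In addition, $G_1$ has private attackers.

The framework $G_2$ has instead an argument $z_b$ for each $b\in B$. It is attacked by every $X\subseteq U$ that meets $B$ and has $b\in\mathrm{Att}(X)$. Moreover, whenever a closed set $T\subseteq E\cup U$ attacks $a\in U$ in $F$, the set
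$$T^*=((T\cap U)\setminus B)\cup\{z_b\mid b\in T\cap B\}$$
attacks $a$ in $G_2$.

Call $V\subseteq U$ *regular* if it is not bad, and is empty or meets $Q$. A regular $V$ has three properties in $G_i$.

(a) *The members of $U$ that it attacks are $\mathrm{Att}(V)$.* Only the tails $T^*$ need checking. If $T^*\subseteq V$, then $T\subseteq E\cup V$, so the head already lies in $\mathrm{Att}(V)$.

(b) *The members of $U$ that it defends are $\mathrm{Def}(V)$.* Closed sets that meet $Q$ contain $\bot$, so every set attacks them. Sets that avoid $Q$ are closed. Hence $V$ defends $a$ iff it attacks all tails of attacks on $a$ of the form $\{z_a\}$ (in $G_1$) or $T^*$ (in $G_2$). For $G_1$ this proves the claim. In $G_2$, the set $V$ attacks $T^*$ iff $\mathrm{Att}(V)$ meets $T$. As $V$ is not bad, this holds iff $E\cup V$ attacks $T$. The remaining closed attackers of $a$ in $F$ meet $E^+$, so $E$ attacks them.

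(c) *It is $\Gamma$-closed iff $\mathrm{Cl}(V)\cap\mathrm{Def}(V)\subseteq V$.* For $V=\emptyset$ both statements hold, because $\emptyset$ is closed in $G_i$ and $E$ is $\Gamma$-closed in $F$. Otherwise the closure of $V$ is $\mathrm{Cl}(V)\cup\{\bot\}$. No set defends $\bot$, so (b) gives the claim.

Every member of $\sigma(G_i)$ or of $\sigma(F)/E$ is empty or meets $Q$. For $G_1$ this is trivial. For $G_2$ we have $\sigma=adm^s_\Gamma$, and by (b) for $V=\emptyset$ a witnessing enumeration begins with a starter on either side. No member of either family is bad, since a bad set that meets $Q$ attacks itself in $G_i$.

So all these sets are regular, as are the prefixes of their witnessing enumerations. By (a)–(c), a regular set is an extension of $G_i$ iff it satisfies (3). Thus $G_i$ is exact.

Finally, let $F$ be saturated. Then $V$ and $\mathrm{Cl}(V)$ agree on $\mathrm{Att}$, on $\mathrm{Def}$, and on being bad. As $\bot$ occurs in no tail, a regular set attacks in $G_i$ the same arguments as its closure. The proof therefore applies to $\mathcal D(G_i)$. ∎

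**Proof of Proposition 5.7.** Let $G$ have the arguments $U\cup\{\bot\}$, the attack $(\emptyset,\bot)$, the attacks $(\pi(T),h)$ for $(T,h)\in R$ with $h\in U$, and the supports $(\pi(T),\pi(h))$ for $(T,h)\in S$ with $h\notin E$.

A set $X\subseteq U$ is closed in $G$ iff $E\cup X$ is closed in $F$. In that case $E\cup X$ does not attack $E$, because $E$ defends itself. So conflict-freeness agrees as well.

By the assumption on supports, unions of closed sets are closed in $F$. When checking defense by a closed set $E\cup X$, we may therefore replace each closed attacker $T\subseteq E\cup U$ by $E\cup T$. After deleting $E$, these are exactly the closed attackers in $G$ that avoid $\bot$. All other closed attackers are attacked by $E$ in $F$, or by $\emptyset$ in $G$. ∎

## D Omitted Proofs of Section 6

We use the following theorem of Alon and Boppana (1987). For $q=\lfloor\frac14(v/\log v)^{2/3}\rfloor$, every monotone circuit that decides whether a graph on $v$ vertices has a $q$-clique has size $\exp(\Omega((v/\log v)^{1/3}))$.

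**Proof of Theorem 6.1.** Let $v$ be large, so that $q\geq3$. Let $K$ be the edge set of the complete graph on $v$ vertices. Fix a positive integer $\gamma>2/\varepsilon$ and put $r=v^\gamma$.

The ABAF has assumptions $e$ and $d$, the fact $c(d)\leftarrow$, and $r$ blocks. Each block has its own assumptions $X=\{x_i\mid i\in K\}$, $Y=\{y_i\mid i\in K\}$, $a$, and $g$, and the rules
$$c(y_i)\leftarrow x_i\qquad c(x_i)\leftarrow y_i\qquad y''\leftarrow e,y,y'\quad(y,y',y''\in Y\text{ distinct})$$
$$c(g)\leftarrow g\qquad c(a)\leftarrow g,\alpha\qquad d\leftarrow g,\beta.$$
Here $\alpha$ and $\beta$ are ordinary atoms of the block. Identify subsets of $Y$ with edge sets. Further rules derive $\alpha$ from exactly the sets with at least $\binom q2$ edges, and $\beta$ from exactly the sets that touch more than $q$ vertices. Polynomially many rules suffice, using atoms that express "at least $j$ of the first $i$ items are present".

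The set $\{e\}$ is admissible and leaves $n=r(2|K|+2)=\Theta(v^{\gamma+2})$ assumptions undecided. For large $v$ we have $n^{1-\varepsilon}\le r$.

A closed attacker of $a$ that avoids $d$ contains $g$ and the edges of a $q$-clique. Conversely, $g$ together with the edges of a $q$-clique is a closed attacker of $a$. Call $I\subseteq X$ *blocking* if the graph $\{i\mid x_i\notin I\}$ has no $q$-clique. A set $V$ of undecided assumptions can then be added to $\{e\}$ iff, in each block,

- $g\notin V$, and $V$ contains no pair $x_i,y_i$;
- $|V\cap Y|\le1$ or $Y\subseteq V$;
- if $a\in V$, then $V\cap X$ is blocking.

*Item 1.* Drop $e$ and $d$. In each block, use the rules $c(y_i)\leftarrow x_i$ and $c(x_i)\leftarrow y_i$, the rules $y''\leftarrow y,y'$ for distinct $y,y',y''$, the rules $c(g)\leftarrow g$ and $c(a)\leftarrow g$, and a rule $c(g)\leftarrow I$ for each blocking $I$. Singletons are closed in this ABAF, so its admissible sets are those just listed.

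*Item 2.* Let $\mathcal D'$ be an exact reduct of size $s$ with at most $n+r$ assumptions. All notions now refer to $\mathcal D'$. Let $Z$ be the set of its assumptions other than the $x_i$, $y_i$, and $a$ of the blocks. Then $|Z|\le2r$.

Let $W_j$ be the union of the sets $X\cup\{a\}$ of the first $j$ blocks, with $W_0=\emptyset$. The sets $Z_j=(W_j^+\setminus W_{j-1}^+)\cap Z$ are pairwise disjoint, so some $j$ has $|Z_j|\le2$. From now on, $X$, $Y$, and $a$ belong to block $j$.

Let $\mathcal T$ be the family of closed attackers of $a$ that $W_{j-1}$ does not attack. We claim that for all $I\subseteq X$,
$$I\text{ is blocking}\iff I\cup\{a\}\text{ attacks }T\cap(Y\cup Z_j)\text{ for every }T\in\mathcal T.\tag{4}$$

Let $I$ be blocking. Then $I\cup\{a\}$ is admissible, so it attacks some member $h$ of each $T\in\mathcal T$. Every assumption outside $Y\cup Z$ lies in a common admissible set with $I\cup\{a\}$. So $h\in Y\cup Z$. If $h\in Z$, then $h\in W_j^+\setminus W_{j-1}^+$, and thus $h\in Z_j$.

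Let $I$ not be blocking, and put $V=W_{j-1}\cup I\cup\{a\}$. This set is the intersection of the admissible sets $W_j\setminus\{x_i\}$ with $x_i\in X\setminus I$. So it is closed and conflict-free. As $V\setminus\{a\}$ is admissible and $V$ is not, $V$ fails to attack some closed attacker $T$ of $a$. Then $T\in\mathcal T$, and $I\cup\{a\}$ does not attack $T$. This proves (4).

By Lemma 5.1, the sets $T\cap(Y\cup Z_j)$ take at most $4(|K|+2)$ values. Applying the rules of $\mathcal D'$ for $s$ rounds gives a monotone circuit of size $O(s^2)$ that computes, from $I$, all atoms derivable from $I\cup\{a\}$. By (4), a monotone circuit of size $O(s^2+v^4)$ decides whether $I$ is blocking.

The dual circuit, obtained by exchanging AND with OR and $0$ with $1$, detects $q$-cliques. By the theorem of Alon and Boppana, $s\ge2^{v^{1/4}}$ for large $v$. The claim follows with $\delta=1/(5(\gamma+2))$. ∎

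**Proof of Proposition 6.2.** Let $\varphi$ be a CNF formula with $m$ clauses. Take the literals over its variables as assumptions, together with $g$, $a$, and $d$. Use the rules
$$c(d)\leftarrow\qquad c(g)\leftarrow g\qquad c(a)\leftarrow g,k_1,\dots,k_m,$$
a rule $d\leftarrow g,p,\neg p$ for each variable $p$, and a rule $k_j\leftarrow\ell$ for each literal $\ell$ of clause $j$.

The set $E$ of all literals is strongly admissible, and $U=\{g,a\}$. The set $E\cup\{a\}$ is closed and conflict-free. A closed attacker of $a$ that avoids $d$ exists iff $\varphi$ is satisfiable. So $\{a\}$ is an extension of an exact reduct iff $\varphi$ is unsatisfiable.

Here $n=2$, so the supposed algorithm returns an ABAF of polynomial size with a bounded number of assumptions. Its strongly admissible sets can be computed in polynomial time by exhaustive search. This would decide satisfiability in polynomial time. ∎
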